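# Unitary Branching Programs: Worst-Case Capacity and Optimal Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A unitary branching program classifies a string by multiplying unitary matrices selected by its symbols. Díaz Andino et al. (2021) asked whether read-once programs of constant dimension can fit every dataset with $n$ positive and $n$ negative strings of length $n$. We show that the worst-case dimension is $O(\sqrt{n/\log n})$ and $\Omega(\sqrt{n/(\log n\log\log n)})$. When the number of classes is unrestricted, our bounds match up to a constant factor. For all $k\ge2$ and $r\ge1$, the largest $m$ such that every dataset of at most $m$ strings is consistent with a $k$-dimensional program reading each symbol at most $r$ times is $\Theta(k^2r\log(kr))$. Programs attaining this bound can be found in randomized polynomial time, with no guarantee on their gap. The construction combines a moment computation for random unitary matrices with Borel's fixed point theorem. We also give explicit two-class datasets that require read-once dimension $\Omega(n^{1/12})$.

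## 1. Introduction

A program over a group selects one group element for each symbol it reads, and classifies its input by the product of these elements (Barrington, 1989). Díaz Andino et al. (2021) proposed programs over the unitary group $U(k)$ as a model for learning, and trained them by Riemannian gradient descent. Their experiments used random *$n$-datasets*, which consist of $n$ positive and $n$ negative binary strings of length $n$. Read-once programs of dimension 3 fitted nearly all of them without error. They concluded by asking whether dimension 3 suffices for all $n$-datasets, and whether one can construct $n$-datasets for which no constant dimension suffices.

Behind these questions lies a quantitative one: how many strings can programs of a given dimension be *guaranteed* to fit, whatever the strings and their labels? Related problems have been studied under other acceptance rules. Read-once quantum branching programs of width $O(2^n)$ compute every Boolean function exactly (Ablayev et al., 2001). Nondeterministic quantum automata, whose matrices may not depend on the position, separate two finite sets of words using a number of states exponential in the size of the smaller set (Belovs et al., 2016).

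The closest earlier work concerns tensor rings, which are traces of products of arbitrary matrices. Khavari & Rabusseau (2021) bound their VC-dimension, but a lower bound on the VC-dimension provides only one shattered set. Bernardi et al. (2021) bound the dimension of the variety of tensor rings from above, and point out that general lower bounds are difficult. For matrices, it is classical that $m$ consistent linear constraints can be met in rank $O(\sqrt m)$. The positive semidefinite version of this fact is due to Barvinok (1995) and Pataki (1998).

In this work, we determine the guaranteed capacity up to a constant factor. For dimension $k\ge2$ and $r$ reads per symbol, it is $\Theta(k^2r\log(kr))$ (Theorem 10). The guarantee does not depend on the length of the strings, the alphabet, or the number of classes. The matching hard datasets are binary and have $O(r\log(kr))$ classes. In particular, the worst-case read-once dimension for $m$ strings is $\Theta(\sqrt{m/\log m})$ (Corollary 11). A consistent program of this dimension can be found by sampling matrices and solving one linear system (Theorem 8). We impose no gap between the distances to the different classes, and the gap of our programs may be very small.

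For $n$-datasets, which have two classes, our bounds differ by a factor $O(\sqrt{\log\log n})$, and the worst-case dimension is $n^{1/2-o(1)}$ (Theorem 12). We also construct explicit $n$-datasets that need dimension $\Omega(n^{1/12})$ in every reading order (Theorem 13). This answers both questions above.

Our lower bounds apply established tools of Warren (1968) and Forster (2002). The main contribution is the construction that meets the counting bound. We linearize a program around a point at which all classes tie, as in lazy training (Chizat et al., 2019), and prove that the linearization has full rank on *every* set of $m$ strings. A second moment computation gives a constant fraction of this rank for sets that are closed under replacing symbols by zero. Borel's fixed point theorem extends the estimate from these sets to arbitrary linear subspaces. Such degenerations are familiar from algebraic shifting (Kalai, 2002) and border rank lower bounds (Landsberg & Michałek, 2017). The extension also lets us iterate, because the constraints left unsatisfied in one round form a subspace that need not correspond to any set of strings.

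## 2. Unitary Branching Programs and Datasets

We write $[n]=\{1,\dots,n\}$ and $[\![s]\!]=\{0,\dots,s-1\}$. Logarithms are in base 2, and $M^*$ is the conjugate transpose of $M$. All constants hidden by asymptotic notation are absolute. We use the model of Díaz Andino et al. (2021).

**Programs.** A program $P$ of dimension $k$ and length $\ell$, with inputs in $[\![s]\!]^n$ and $c$ classes, consists of

- indices $j_1,\dots,j_\ell\in[n]$,
- matrices $U_{t,a}\in U(k)$ for $t\in[\ell]$ and $a\in[\![s]\!]$, and
- distinct class representatives $X_0,\dots,X_{c-1}\in U(k)$.

Its value on a string $x$ is
$$\mathit{value}(P,x)=U_{1,x_{j_1}}\cdots U_{\ell,x_{j_\ell}}.$$
The program is *read-$r$* if no index occurs more than $r$ times, and *read-once* if $r=1$.

**Classification.** For matrices $U,V$ with columns $u_i,v_i$, let
$$\mathsf{MD}(U,V)=\sum_{i=1}^k|1-\langle u_i,v_i\rangle|^2,$$
where the inner product is conjugate-linear in its second argument. The class of $x$ is the least $j$ that minimizes $\mathsf{MD}(\mathit{value}(P,x),X_j)$. Appending a diagonal entry 1 to all matrices increases the dimension and preserves these distances.

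**Datasets and Capacity.** A dataset is a tuple $D=(D_0,\dots,D_{c-1})$ of disjoint nonempty subsets of $[\![s]\!]^n$. A program with $c$ classes is *consistent* with $D$ if it assigns class $j$ to all strings in $D_j$, for every $j$. We let $\mathrm{cap}(k,r)$ be the largest $m$ such that, for all $n$, $s$ and $c$, every dataset with at most $m$ strings has a consistent read-$r$ program of dimension $k$.

## 3. Interpolation on Arbitrary Sets of Strings

In this section we study a family of linear spaces of functions. In Section 4 they will appear as first-order perturbations of programs.

Let $\mathcal F=(\mathbb C^s)^{\otimes n}$ be the space of functions $[\![s]\!]^n\to\mathbb C$. Orthogonal complements are taken with respect to the bilinear form $(u,f)=\sum_xu(x)f(x)$. Let $e_x$ be the indicator function of the string $x$, and let $K_S=\mathrm{span}\{e_x:x\in S\}$.

**Frames.** A *frame of order $q$* is a family $\Phi=(A_{i,a},B_{i,a})_{i\in[n],a\in[\![s]\!]}$ of complex $q\times q$ matrices, not necessarily unitary. Put
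$$A_{<i}(x)=A_{1,x_1}\cdots A_{i-1,x_{i-1}},\qquad B_{>i}(x)=B_{i+1,x_{i+1}}\cdots B_{n,x_n}.$$
For a further family $H=(H_{i,a})$ of $q\times q$ matrices, define
$$f_{\Phi,H}(x)=\sum_{i=1}^n\mathrm{tr}\big(A_{<i}(x)\,H_{i,x_i}\,B_{>i}(x)\big).\tag{1}$$
As $H$ varies, these functions form a subspace $T(\Phi)\subseteq\mathcal F$. For a subspace $K\subseteq\mathcal F$, let
$$\mathrm{rk}(K,\Phi)=\dim K-\dim\big(K\cap T(\Phi)^\perp\big),$$
and let $\rho_q(K)$ be the maximum of $\mathrm{rk}(K,\Phi)$ over frames of order $q$.

Intuitively, $K$ is a space of linear constraints, and $\mathrm{rk}(K,\Phi)$ counts how many of them can be controlled independently by choosing $H$. In particular, $\mathrm{rk}(K_S,\Phi)$ is the dimension of the restriction of $T(\Phi)$ to $S$.

**Observation 1.**

1. *The block-diagonal sum of two frames satisfies $T(\Phi\oplus\Phi')\supseteq T(\Phi)+T(\Phi')$.*
2. *If $g=g_1\otimes\dots\otimes g_n$ with $g_i\in GL_s(\mathbb C)$, then $\rho_q(gK)=\rho_q(K)$.*

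*Proof.* For the first claim, take $H$ block-diagonal.

For the second, each term of (1) contains exactly one matrix from each position. Hence $gf_{\Phi,H}=f_{\Phi',H'}$, where $M'_{i,a}=\sum_bg_i(a,b)M_{i,b}$ for $M=A,B,H$. This substitution is invertible, so $g$ permutes the spaces $T(\Phi)$ of order $q$. The same holds for $g^{\mathsf T}$, and $(gu,f)=(u,g^{\mathsf T}f)$. ∎

### 3.1. Closed Sets

Call $S\subseteq[\![s]\!]^n$ *closed* if replacing any symbol of a string in $S$ by 0 gives a string in $S$. Let $p_{i,a}$ be the fraction of strings $x\in S$ with $x_i=a$. For $y\in S$, define
$$\mathrm{supp}(y)=\{i:y_i\ne0\},\qquad\lambda(y)=\sum_{i\in\mathrm{supp}(y)}\frac1{p_{i,y_i}}.$$
Thus $\lambda(y)$ is large if $y$ has many nonzero symbols or a rare one. The next lemma is the source of the logarithmic factor in our bounds.

**Lemma 2.** *If $S$ is closed and $|S|=m\ge8$, then at least $m/2$ strings $y\in S$ satisfy $\lambda(y)>\frac18\log m$.*

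*Proof.* Zeroing symbols of $y\in S$ produces $2^{|\mathrm{supp}(y)|}$ members of $S$, so $|\mathrm{supp}(y)|\le\log m$. Averaging over $y$ gives $\sum_i\sum_{a\ne0}p_{i,a}\le\log m$. Therefore
$$\sum_{y\in S}\ \prod_{i\in\mathrm{supp}(y)}\frac{p_{i,y_i}}4\le\prod_{i=1}^n\Big(1+\sum_{a\neq0}\frac{p_{i,a}}4\Big)\le e^{(\log m)/4}\le m^{5/12}.$$
Since $4z\le4^z$ for $z\ge1$, the term indexed by $y$ is at least $4^{-\lambda(y)}$. If $\lambda(y)\le\frac18\log m$, this is at least $m^{-1/4}$. Hence there are at most $m^{2/3}\le m/2$ such strings. ∎

**Lemma 3.** *If $S$ is closed and $|S|=m\ge8$, then $\rho_q(K_S)\ge\frac1{50}\min\{m,q^2\log m\}$ for every $q\ge1$.*

*Proof.* Choose all matrices of $\Phi$ independently from the Haar measure on $U(q)$. Put $W_i(x)=B_{>i}(x)A_{<i}(x)$, so that
$$f_{\Phi,H}(x)=\sum_i\mathrm{tr}\big(W_i(x)H_{i,x_i}\big).$$

Let $S'$ be the set of strings provided by Lemma 2. For $y\in S'$ and $i\in\mathrm{supp}(y)$, set
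$$w_{y,i}=\frac1{p_{i,y_i}\lambda(y)},\qquad H^y_{i,y_i}=\frac{w_{y,i}}q\,W_i(y)^*,$$
and let all other matrices of $H^y$ be zero. Define $G_{xy}=f_{\Phi,H^y}(x)$ for $x,y\in S'$. Then $\mathrm{rank}\,G\le\mathrm{rk}(K_S,\Phi)$, and
$$G_{xy}=\sum_{i\in\mathrm{supp}(y)}w_{y,i}Z_i,\qquad Z_i=\frac{\mathbf 1[x_i=y_i]}q\,\mathrm{tr}\big(W_i(x)W_i(y)^*\big).$$
The weights $w_{y,i}$ sum to 1, so $G_{yy}=1$.

We claim that, for $x\ne y$ and $i\le j$,
$$\big|\mathbb E\,Z_i\overline{Z_j}\big|\le q^{-2}\cdot\mathbf 1[x\text{ and }y\text{ agree at positions }i,\dots,j].\tag{2}$$
There are three cases.

- If the strings differ at $i$ or at $j$, then $Z_i\overline{Z_j}=0$.
- Suppose that they agree at $i$ and $j$ but differ at some $l$ with $i<l<j$. The matrix $B_{l,x_l}$ occurs exactly once in the product defining $Z_i$, and it does not occur in $Z_j$. Negating it preserves the distribution and changes the sign of $Z_i\overline{Z_j}$. So the expectation is zero.
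- Otherwise, the strings differ at some $l$ outside $\{i,\dots,j\}$. One of $A_{l,x_l}$ and $B_{l,x_l}$ occurs exactly once in $W_i(x)W_i(y)^*$, so this product is Haar distributed. A Haar unitary $U$ satisfies $\mathbb E|\mathrm{tr}\,U|^2=1$, whence $\mathbb E|Z_i|^2=q^{-2}$. The same holds for $Z_j$, and Cauchy–Schwarz gives (2).

Now fix $y\in S'$, with support $i_1<\dots<i_t$. Abbreviate $p_\alpha=p_{i_\alpha,y_{i_\alpha}}$ and $w_\alpha=w_{y,i_\alpha}$. For $\alpha\le\beta$, let $N_{\alpha\beta}$ be the number of strings in $S$ that agree with $y$ at all positions from $i_\alpha$ to $i_\beta$.

In any such string we may zero an arbitrary subset of the positions $i_{\alpha+1},\dots,i_\beta$. The result lies in $S$ and still has symbol $y_{i_\alpha}$ at position $i_\alpha$. It also determines both the subset and the original string. Hence $2^{\beta-\alpha}N_{\alpha\beta}\le mp_\alpha$. The symmetric argument gives the same bound with $p_\beta$, so
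$$N_{\alpha\beta}\le2^{-(\beta-\alpha)}m\sqrt{p_\alpha p_\beta}.$$
Combining this with (2), we obtain
$$\sum_{x\ne y}\mathbb E|G_{xy}|^2\le\frac m{q^2}\sum_{\alpha,\beta}2^{-|\alpha-\beta|}w_\alpha w_\beta\sqrt{p_\alpha p_\beta}\le\frac{3m}{q^2}\sum_\alpha w_\alpha^2p_\alpha=\frac{3m}{q^2\lambda(y)}.$$
The second inequality uses $ab\le(a^2+b^2)/2$ and $\sum_{z\in\mathbb Z}2^{-|z|}=3$.

Consequently, some frame satisfies $\|G\|_F^2\le|S'|\big(1+24m/(q^2\log m)\big)$. Every square matrix satisfies $|\mathrm{tr}\,G|^2\le\mathrm{rank}(G)\,\|G\|_F^2$, by Cauchy–Schwarz on its singular values. This is a standard way to bound rank; see Alon (2009). Since $\mathrm{tr}\,G=|S'|\ge m/2$,
$$\mathrm{rank}\,G\ge\frac{m/2}{1+24m/(q^2\log m)}\ge\frac1{50}\min\{m,q^2\log m\}.\qquad∎$$

### 3.2. Arbitrary Subspaces

We now show that closed sets are the worst case. We use Borel's fixed point theorem (Borel, 1991, Theorem 10.4): *a connected solvable linear algebraic group acting algebraically on a nonempty complex projective variety has a fixed point.* The variety need not be irreducible.

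**Lemma 4.** *For every subspace $K\subseteq\mathcal F$ of dimension $m\ge1$ and every $q\geq1$,*
$$\rho_q(K)\ge\tfrac1{100}\min\{m,\ q^2\log(8m)\}.$$

*Proof.* In the Grassmannian of $m$-dimensional subspaces of $\mathcal F$, consider
$$\mathcal Z=\{K':\rho_q(K')\le\rho_q(K)\}.$$
This set contains $K$. It is defined by the Zariski-closed conditions $\dim(K'\cap T(\Phi)^\perp)\ge m-\rho_q(K)$, one for each frame of order $q$. So it is a nonempty projective variety.

By Observation 1, $\mathcal Z$ is invariant under the product of $n$ copies of the group of invertible upper triangular $s\times s$ matrices. This group is connected and solvable, so it fixes some $K'\in\mathcal Z$.

The diagonal matrices act on the vectors $e_x$ through pairwise distinct characters. Hence $K'=K_S$ for a set $S$ of $m$ strings. Let $x\in S$ have $x_i=a\ne0$, and let $x'$ be obtained by zeroing position $i$. Apply, at position $i$, the identity matrix with an extra entry 1 in row 0 and column $a$. This maps $e_x$ to $e_x+e_{x'}$, so $x'\in S$. Thus $S$ is closed, and $\rho_q(K)\ge\rho_q(K_S)$.

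If $m\ge8$, the claim follows from Lemma 3 and $\log(8m)\le2\log m$. If $m<8$, it suffices to show $\rho_q(K_S)\ge1$. This holds because $T(\Phi)$ contains the constant functions when all matrices of $\Phi$ are the identity. ∎

### 3.3. Combining Frames

Let $\varphi(m)=m/\log(8m)$ for $m\ge1$, and let $\varphi(0)=0$. The function $\sqrt m/\log(8m)$ is increasing for $m\ge1$. It follows that $\varphi$ is increasing, that $\varphi(m)\ge1/3$ for $m\ge1$, and that
$$\varphi(m')\le\sqrt{m'/m}\;\varphi(m)\qquad\text{for integers }0\le m'\le m,\ m\geq1.\tag{3}$$
Fix $C_1=1200^2$ and $C=200\,C_1$. We have not tried to optimize these constants.

**Theorem 5.** *Let $K\subseteq\mathcal F$ have dimension $m$, and let $R,q$ be positive integers with $Rq^2\ge C\varphi(m)$. Then there are frames $\Phi^1,\dots,\Phi^R$ of order $q$ such that*
$$K\cap\big(T(\Phi^1)+\dots+T(\Phi^R)\big)^\perp=0.$$

*Proof.* The case $m=0$ is trivial, so let $m\ge1$.

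We first show that a single frame suffices when $q^2\ge C_1\varphi(m)$. Put $K_0=K$. As long as $m_t=\dim K_t$ is positive, let
$$q_t=\big\lceil\sqrt{\varphi(m_t)}\,\big\rceil\le3\sqrt{\varphi(m_t)}.$$
By Lemma 4, there is a frame $\Psi_t$ of order $q_t$ such that $K_{t+1}=K_t\cap T(\Psi_t)^\perp$ has dimension at most $0.99\,m_t$. The process ends with the zero space. By (3),
$$\sum_tq_t\le3\sqrt{\varphi(m)}\sum_{t\ge0}0.99^{t/4}\le1200\sqrt{\varphi(m)}\le q.$$
By Observation 1, the block-diagonal sum of the frames $\Psi_t$, padded with zeros to order $q$, is as required.

We now use induction on $R$. If $q^2\ge C_1\varphi(m)$, which is always the case when $R=1$, we are done. Otherwise $m>q^2\log(8m)/C_1$. Lemma 4 then gives a frame $\Phi^1$ for which $m'=\dim(K\cap T(\Phi^1)^\perp)$ satisfies
$$m-m'\ge\frac{q^2\log(8m)}{100\,C_1}.$$
Using (3) and $\sqrt{1-z}\le1-z/2$, we get
$$\varphi(m')\le\varphi(m)-\frac{m-m'}{2\log(8m)}\le\varphi(m)-\frac{q^2}C.$$
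Hence $(R-1)q^2\ge C\varphi(m')$, and the induction hypothesis applies to $K\cap T(\Phi^1)^\perp$. ∎

The case $R=1$ gives an analogue of the Barvinok–Pataki bound for tensor rings of any order.

**Corollary 6.** *Every consistent system of $m\ge2$ linear equations in an unknown $f\in\mathcal F$ has a solution $f(x)=\mathrm{tr}(M_{1,x_1}\cdots M_{n,x_n})$ with complex matrices of order $O(\sqrt{m/\log m})$. For $s=2$ and $m=2^n$, this is optimal up to a constant factor.*

*Proof.* Apply Theorem 5 with $R=1$ to the span $K$ of the linear forms in the system. Since $K\cap T(\Phi)^\perp=0$, some $f_{\Phi,H}$ solves the system. Take
$$M_{i,a}=\begin{pmatrix}A_{i,a}&H_{i,a}\\0&B_{i,a}\end{pmatrix},$$
and multiply each $M_{1,a}$ on the left by $\left(\begin{smallmatrix}0&0\\I&0\end{smallmatrix}\right)$. The trace of the product is then (1).

For optimality, $2^n$ equations can prescribe any $f$. A polynomial map from $\mathbb C^{2nk^2}$ onto $\mathbb C^{2^n}$ exists only if $2nk^2\ge2^n$. ∎

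## 4. Learning Consistent Programs Using Linear Algebra

In this section we turn Theorem 5 into an algorithm. We first make the frames unitary, and then realize the functions (1) as derivatives of a program.

**Unitary Frames.** The Cayley transform is
$$\mathrm{cay}(\Omega)=(I+\Omega/2)(I-\Omega/2)^{-1}.$$
It maps skew-Hermitian matrices to unitary matrices. We describe a skew-Hermitian $q\times q$ matrix by $q^2$ real coordinates: the real and imaginary parts of its entries above the diagonal, and the imaginary parts of its diagonal entries.

**Lemma 7.** *Let $|S|=m\geq1$ and $Rq^2\ge C\varphi(m)$. Choose each matrix of the frames $\Phi^1,\dots,\Phi^R$ as the Cayley transform of a skew-Hermitian $q\times q$ matrix, with all coordinates independent and uniform in $[4Rnsmq]$. With probability at least $1/2$, the linear map*
$$(H^1,\dots,H^R)\longmapsto\Big(\sum_{t=1}^Rf_{\Phi^t,H^t}(x)\Big)_{x\in S}\tag{4}$$
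*is onto $\mathbb C^S$.*

*Proof.* By Theorem 5 with $K=K_S$, the map is onto for some complex frames. So some $m\times m$ minor $\mu$ of its matrix is a nonzero polynomial in the entries of the $2Rns$ frame matrices. It involves no complex conjugates, and it has degree at most $m$ in the entries of each frame matrix.

Substitute $\mathrm{cay}(\Omega)$ for each frame matrix, with a separate variable matrix $\Omega$, and multiply $\mu$ by all the factors $\det(I-\Omega/2)^m$. The result is a polynomial of degree at most $2Rnsmq$. It is nonzero because the Cayley transform is birational on complex matrices.

Our real coordinates correspond to a basis of the complex vector space of all $q\times q$ matrices, so the polynomial is also nonzero in these coordinates. A nonzero polynomial of degree $\Delta$ vanishes with probability at most $\Delta/Q$ when its variables are independent and uniform in $[Q]$ (Schwartz, 1980). ∎

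**The Program.** Let $D=(D_0,\dots,D_{c-1})$ be a dataset, and let $S$ be the union of its classes. Write $\mathrm i=\sqrt{-1}$ and $\omega_j=(j+\mathrm i)/(j-\mathrm i)$ for $j\in[\![c]\!]$. These numbers have modulus 1, and for $j\neq l$,
$$|\omega_j-\omega_l|=\frac{2|j-l|}{\sqrt{(j^2+1)(l^2+1)}}\ge\frac2{c^2}.\tag{5}$$
Given unitary frames for which (4) is onto, choose $H^1,\dots,H^R$ such that
$$\sum_{t=1}^Rf_{\Phi^t,H^t}(x)=\omega_j\qquad\text{for all }j\text{ and all }x\in D_j.\tag{6}$$
Define the skew-Hermitian matrices
$$\Omega^t_{i,a}=\begin{pmatrix}0&H^t_{i,a}(B^t_{i,a})^*\\-B^t_{i,a}(H^t_{i,a})^*&0\end{pmatrix}.$$
Let $h\ge1$ be an integer upper bound on their operator norms, and let $\varepsilon=1/(q(cRnh)^2)$.

The program makes $R$ forward sweeps, with a backward sweep between each two consecutive ones.

- Forward sweep $t$ reads positions $1,\dots,n$. On symbol $a$ at position $i$, it applies $\mathrm{cay}(\varepsilon\Omega^t_{i,a})\,\mathrm{diag}(A^t_{i,a},B^t_{i,a})$.
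- The backward sweep between forward sweeps $t$ and $t+1$ reads positions $n,\dots,1$. On symbol $a$ at position $i$, it applies $\mathrm{diag}(A^t_{i,a},B^{t+1}_{i,a})^*$.

Intuitively, a backward sweep cancels the preceding sweep in the upper block and the following sweep in the lower block. The class representatives are
$$X_j=\begin{pmatrix}0&\omega_jI\\I&0\end{pmatrix}.$$

> **Algorithm 1: Fitting a Dataset by Linearization.**
>
> **Data:** A dataset $D$, a dimension $k\ge2$ and a number of reads $r\ge1$, satisfying the hypothesis of Theorem 8.
>
> **Result:** A read-$r$ program of dimension $k$ consistent with $D$.
>
> 1. Set $q\leftarrow\lfloor k/2\rfloor$ and $R\leftarrow\lceil r/2\rceil$.
> 2. Sample frames as in Lemma 7 until the map (4) is onto.
> 3. Solve the linear system (6).
> 4. Return the program described above. If $k$ is odd, append a diagonal entry 1 to every matrix.

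**Theorem 8.** *Let $D$ be a dataset with $m$ strings in $[\![s]\!]^n$, and suppose that*
$$\lceil r/2\rceil\,\lfloor k/2\rfloor^2\ge\frac{Cm}{\log(8m)}.$$
*Then Algorithm 1 returns a read-$r$ program of dimension $k$ consistent with $D$. Its entries lie in $\mathbb Q(\mathrm i)$, and the expected number of bit operations is polynomial in $m,n,s,k,r$.*

*Proof.* All matrices of the program are unitary, and each position is read $2R-1\le r$ times. We may assume that $k=2q$.

Fix $x\in D_j$. Let $Y(\tau)$ be the value of the program on $x$ when $\varepsilon$ is replaced by a real parameter $\tau$. Let $z(\tau)$ be the trace of the upper right $q\times q$ block of $Y(\tau)$. At $\tau=0$ every factor is block-diagonal, so $z(0)=0$.

Consider the factor at position $i$ of forward sweep $t$. Its derivative at 0 has upper right block $H^t_{i,x_i}$. In the product rule, this block is multiplied on the left by the upper left blocks of all earlier factors. The earlier sweeps cancel in pairs, which leaves $A^t_{<i}(x)$. It is multiplied on the right by the lower right blocks of all later factors. The later sweeps also cancel in pairs, which leaves $B^t_{>i}(x)$. By (1) and (6), we have $z'(0)=\omega_j$.

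The first two derivatives of $\mathrm{cay}(\tau\Omega)$ are $\Omega(I-\tau\Omega/2)^{-2}$ and $\Omega^2(I-\tau\Omega/2)^{-3}$. For the skew-Hermitian matrices above, their norms are at most $h$ and $h^2$. Only $Rn$ factors depend on $\tau$, so $\|Y''(\tau)\|\le(Rnh)^2$. Taylor's theorem gives
$$\Big|\frac{z(\varepsilon)}\varepsilon-\omega_j\Big|\le\frac{q\,\varepsilon\,(Rnh)^2}2=\frac1{2c^2}.$$
By (5), $\omega_j$ is the unique point among $\omega_0,\dots,\omega_{c-1}$ nearest to $z(\varepsilon)/\varepsilon$. Equivalently, $l=j$ is the unique maximizer of $\mathrm{Re}(\overline{\omega_l}\,z(\varepsilon))$.

The first $q$ columns of $X_l$ do not depend on $l$. For $b\in[q]$, column $q+b$ contributes $|1-\overline{\omega_l}\,Y(\varepsilon)_{b,q+b}|^2$ to the distance. Therefore
$$\mathsf{MD}(Y(\varepsilon),X_l)=\kappa-2\,\mathrm{Re}\big(\overline{\omega_l}\,z(\varepsilon)\big),$$
where $\kappa$ does not depend on $l$. Hence $x$ receives class $j$.

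By Lemma 7, Step 2 takes at most two trials in expectation. The computations consist of matrix products, inversions and Gaussian elimination over $\mathbb Q(\mathrm i)$, on inputs of polynomial bit length. We have $c\le m$, and $h$ can be obtained from the Frobenius norms of the matrices $\Omega^t_{i,a}$. So the expected running time is polynomial. ∎

## 5. A Matching Lower Bound

We now show that Theorem 8 is optimal up to a constant factor. We count sign patterns of polynomials, as Alon et al. (1985) did for sign rank and Khavari & Rabusseau (2021) did for tensor networks. Such counts lose a logarithm of the degree. We recover this loss by letting the number of classes grow with the length of the program.

We use Warren's theorem in the following form (Warren, 1968; Goldberg & Jerrum, 1995): *if $M\ge N$, then $M$ real polynomials of degree at most $\Delta\geq1$ in $N$ variables realize at most $(8e\Delta M/N)^N$ sign vectors in $\{-,0,+\}^M$.*

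**Lemma 9.** *Let $2\le c\le2^d$ and $\ell\ge\max\{c,d\}$. If every surjection $\{0,1\}^d\to[\![c]\!]$ is computed by a program with $c$ classes, dimension $k$ and length at most $\ell$, then*
$$2^d<90\,k^2\ell\,\frac{\log\ell}{\log c}.$$

*Proof.* Pad all programs to length $\ell$ with identity instructions. There are at most $d^\ell$ index sequences. For a fixed sequence, a program is described by $2k^2(2\ell+c)$ real numbers. We add dummy variables to reach $N=6k^2\ell$.

Put $a=2^d/N$ and $b=\log\ell/\log c\ge1$. Suppose, for a contradiction, that $a\ge15b$.

The function computed by a program $P$ is determined by the signs of the $2^dc^2$ polynomials
$$\mathsf{MD}(\mathit{value}(P,x),X_j)-\mathsf{MD}(\mathit{value}(P,x),X_l).$$
They have degree at most $2\ell+2\le4\ell$. By Warren's theorem, each index sequence yields at most $(32e\,\ell c^2a)^N\le(87a\ell^3)^N$ functions.

There are at least $c^{2^d-c}$ surjections. Since $c^cd^\ell\le\ell^{2\ell}\le\ell^N$, we obtain
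$$c^{aN}\le c^cd^\ell(87a\ell^3)^N\le(87a\ell^4)^N.$$
Thus $2^{11a/15}\le c^{a-4b}\le87a$, which is false for $a\ge15$. ∎

Combining Lemma 9 with Theorem 8, we obtain our main result.

**Theorem 10.** *For all $k\ge2$ and $r\ge1$,*
$$\mathrm{cap}(k,r)=\Theta\big(k^2r\log(kr)\big).$$
*The upper bound is witnessed by binary datasets with $O(r\log(kr))$ classes.*

*Proof.* Let $u=\lceil r/2\rceil\lfloor k/2\rfloor^2/C$, so that $u\ge k^2r/(18C)$. If $u\ge1$, then $m=\lfloor u\log(8u)\rfloor$ satisfies $m\ge u$, and hence $\varphi(m)\le u$. Theorem 8 gives $\mathrm{cap}(k,r)\ge m=\Omega(k^2r\log(kr))$. If $u<1$, then $k$ and $r$ are bounded, and the trivial bound $\mathrm{cap}(k,r)\ge1$ suffices.

For the other direction, let $d\ge2$ be least with $2^d\ge90k^2rd$. By minimality, $2^d<180k^2rd$. So $d=O(\log(kr))$ and $2^d=O(k^2r\log(kr))$. A read-$r$ program on $d$ bits has length at most $rd$. By Lemma 9 with $c=\ell=rd$, some partition of $\{0,1\}^d$ into $rd$ classes has no consistent read-$r$ program of dimension $k$. ∎

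**Corollary 11.** *Let $m\ge4$. Every dataset with at most $m$ strings is consistent with a left-to-right read-once program of dimension $O(\sqrt{m/\log m})$. Some binary dataset with at most $m$ strings and at most $\log m$ classes requires read-once dimension greater than $\sqrt{m/(180\log m)}$, in every reading order.*

*Proof.* For the first claim, apply Theorem 8 with $r=1$ and $k=2\lceil\sqrt{C\varphi(m)}\,\rceil$. For the second, apply Lemma 9 with $c=\ell=d=\lfloor\log m\rfloor$. ∎

## 6. The Dimension Needed for $n$-Datasets

We return to the two-class datasets of Díaz Andino et al. (2021). Let $k(n)$ be the least $k$ such that every $n$-dataset is consistent with a read-once program of dimension $k$. The reading order may depend on the dataset.

**Theorem 12.** *For $n\ge4$,*
$$\sqrt{\frac n{180\,\log n\,\log\log n}}<k(n)=O\left(\sqrt{\frac n{\log n}}\right).$$

*Proof.* The upper bound is Corollary 11 with $m=2n$.

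For the lower bound, let $d=\lfloor\log n\rfloor$, and let $f:\{0,1\}^d\to\{0,1\}$ be a surjection. Give the string $x0^{n-d}$ the label $f(x)$. Each class has at most $n$ strings and $2^n\ge2n$, so we can add further strings to obtain an $n$-dataset.

Take a consistent read-once program of dimension $k(n)$, and fix the last $n-d$ bits to zero. Absorbing the constant factors into neighboring instructions gives a program of length at most $d$ that computes $f$. Lemma 9 with $c=2$ and $\ell=d$ now yields $n/2<2^d<90\,k(n)^2d\log d$. ∎

In the same way, Theorem 8 and Lemma 9 show that every Boolean function on $n$ bits has read-once dimension $O(\sqrt{2^n/n})$, and that some require $\Omega(\sqrt{2^n/(n\log n)})$.

**An Explicit Family.** The hard datasets above come from counting. We now give explicit ones, with a smaller exponent.

Let $p\equiv1\pmod4$ be a prime, let $\chi$ be the Legendre symbol modulo $p$, and let $n=p(p-1)/4\ge p$. For each pair $\{u,v\}\subseteq[p]$ of distinct positions, take the $n$-bit string with ones exactly at $u$ and $v$. Put it in class 0 if $\chi(u-v)=1$, and in class 1 otherwise. Each class has exactly $n$ strings. We call this the *Paley $n$-dataset*.

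We use the theorem of Forster (2002): *if $Q$ is an $a\times b$ matrix with entries $\pm1$, then every real matrix with sign pattern $Q$ has rank at least $\sqrt{ab}/\|Q\|$, where $\|Q\|$ is the operator norm.*

**Theorem 13.** *Every read-once program consistent with the Paley $n$-dataset has dimension at least $n^{1/12}/3$, whatever its reading order.*

*Proof.* Let the program have dimension $k$. After adding identity instructions, it reads every position exactly once. Cut it so that a set $U\subseteq[p]$ of $(p-1)/2$ positions is read before the cut, and $V=[p]\setminus U$ is read after it. For $u\in U$ and $v\in V$, the value on the string of $\{u,v\}$ has the form $Y_uY'_v$. Define
$$g(u,v)=\mathsf{MD}(Y_uY'_v,X_1)-\mathsf{MD}(Y_uY'_v,X_0)+\theta.$$
Ties are assigned to class 0, so for sufficiently small $\theta>0$ the sign of $g(u,v)$ is $\chi(u-v)$.

Let $\xi_1,\dots,\xi_k$ be the columns of $Y'_v$. The $i$-th summand of either distance has the form $|1-\langle\xi_i,\eta\rangle|^2$, where $\eta$ does not depend on $v$. This is a real linear combination of the constant 1, the $2k$ real coordinates of $\xi_i$, and the $k^2$ real coordinates of the Hermitian matrix $\xi_i\xi_i^*$. The coefficients do not depend on $v$. Hence
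$$\mathrm{rank}\,g\le1+2k^2+k^3\le4k^3.$$

The matrix $Q=(\chi(u-v))_{u,v\in[p]}$ satisfies $QQ^{\mathsf T}=pI-J$, where $J$ is the all-ones matrix. So its $U\times V$ submatrix has norm at most $\sqrt p$. Forster's theorem gives
$$4k^3\ge\sqrt{\frac{p^2-1}{4p}}\ge\frac{\sqrt p}3\ge\frac{n^{1/4}}3.\qquad∎$$

## 7. Conclusion

We have shown that read-$r$ unitary branching programs of dimension $k\ge2$ have guaranteed capacity $\Theta(k^2r\log(kr))$ when the number of classes is unrestricted, and that a randomized polynomial-time algorithm attains this order. Constant dimension does not suffice for read-once programs on arbitrary $n$-datasets, which can require dimension $n^{1/2-o(1)}$. This is compatible with the experiments of Díaz Andino et al. (2021), whose strings were random. Our hard datasets contain many strings that differ in few positions.

Three questions remain open. First, for two classes we have not removed the factor $\sqrt{\log\log n}$ in Theorem 12. Second, our programs are small perturbations of a program at which all classes tie, and we do not know whether the same dimension suffices when an inverse-polynomial gap is required on the dataset. Third, it would be interesting to find explicit $n$-datasets that require dimension $n^{1/2-o(1)}$.
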